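# The maximum risk of Stein's isotonized covariance estimator

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We determine how far Stein's isotonized estimator of a $p\times p$ covariance matrix is from being minimax, for $n$ normal observations and entropy loss. Its maximum risk exceeds the minimax risk by at least a constant multiple of $p/n$ for all $n>p\geqslant2$, and by at most a constant multiple of $p/n$ if $p/n$ is also bounded away from one. As $p\to\infty$ with $p/n\to0$, the excess is asymptotic to $\gamma p/n$, where $\gamma>1/40$ is a finite constant defined by a Gaussian matrix problem. Consequently, for large $p$ and $p/n$ bounded away from one, domination of the sample covariance matrix has a sharp threshold at $n\sim p^2/(6\gamma)$.

*Some key words*: Covariance estimation; Domination; Entropy loss; Isotonic regression; Minimax risk; Stein's estimator.

## 1. INTRODUCTION

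The eigenvalues of a sample covariance matrix are more dispersed than those of the population. Stein (1975, 1986) corrected them by approximately minimizing an unbiased estimator of risk, and then pooled neighbouring values to make them positive and ordered. The resulting estimator does very well in simulations (Lin & Perlman, 1985), and Naul et al. (2016) examined how much of this is due to the pooling. Simpler estimators are known to be minimax (James & Stein, 1961; Dey & Srinivasan, 1985), but Stein's construction carries no such guarantee.

Later theory has mostly concerned other estimators. Ledoit & Wolf (2018) constructed a shrinkage rule that is asymptotically optimal when $p/n$ has a positive limit, and Ledoit & Wolf (2022) replaced the pooling in Stein's formula by smoothing. Lin & Pan (2024) obtained convergence rates for nonlinear shrinkage under regularity conditions on the spectrum. Yekutieli et al. (2026) described the best orthogonally invariant rule for a given population spectrum and approximated it by a hierarchical Bayes procedure.

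The closest earlier work is that of Rajaratnam & Vincenzi (2016), who studied the unbiased estimator of risk of Stein's estimator as a function of the sample eigenvalues. Their Proposition 3 and Lemmas 2 and 3 quantify its improvement on the maximum likelihood estimator at two extremes, widely separated and equal eigenvalues, with asymptotics for fixed $p$. For $p\leqslant4$ they found an intermediate region in which the comparison is reversed, and argued that the risk itself could then exceed that of the maximum likelihood estimator.

Here we evaluate the cost of that intermediate region in terms of the actual risk, maximized over all population covariance matrices, in growing dimension. Relative to the minimax risk, the cost is asymptotic to $\gamma p/n$ when $p\to\infty$ and $p/n\to0$. The corresponding cost for the maximum likelihood estimator is $p^3/(6n^2)$, and comparing the two locates the sample size at which domination ends. The proof has two main steps. An exact identity bounds the squared derivatives of the pooled estimates, and a conditioning argument compares short stretches of the sample spectrum with spectra of Gaussian symmetric matrices. Proofs are given in the Appendix.

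## 2. PRELIMINARIES

Let $X_1,\ldots,X_n$ be independent $N_p(0,\Sigma)$ vectors, with $\Sigma$ positive definite and $n>p\geqslant2$. Write $S=\sum_iX_iX_i^{\rm T}=H\,{\rm diag}(l)H^{\rm T}$, where $l_1>\cdots>l_p$ and the orthogonal matrix $H$ has columns $h_j$. We consider estimators $\hat\Sigma=H\,{\rm diag}\{\varphi(l)\}H^{\rm T}$ under the loss ${\rm tr}(\hat\Sigma\Sigma^{-1})-\log\det(\hat\Sigma\Sigma^{-1})-p$. Stein's raw estimates are $l_j/\alpha_j$, where

$$\alpha_j=n+\sum_{i\ne j}\frac{l_j+l_i}{l_j-l_i}.\tag{1}$$

For a run $B$ of consecutive indices put $L_B=\sum_{j\in B}l_j$ and $A_B=\sum_{j\in B}\alpha_j$. Starting from singletons, the isotonizing algorithm merges any run with $A_B\leqslant0$ into its predecessor, and then merges adjacent runs whose ratios $L_B/A_B$ are out of order (Lin & Perlman, 1985). The final ratios are the estimates $\hat\varphi_1\geqslant\cdots\geqslant\hat\varphi_p$. We denote the risk of this estimator by $R(\Sigma)$.

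As in weighted isotonic regression (Robertson et al., 1988), the $1/\hat\varphi_j$ are the slopes of the greatest convex minorant of the points $(\sum_{j\leqslant k}l_j,\sum_{j\leqslant k}\alpha_j)$ $(k=0,\ldots,p)$. Indeed, these slopes are positive because $\sum_{j\leqslant k}\alpha_j\geqslant kn$. Any run starting at a vertex of the minorant therefore has $A_B>0$, and has a larger value of $A_B/L_B$ than any run ending there. No merger removes a vertex, so the final convex polygon is the minorant.

A *block* is a maximal run on which $\hat\varphi_j$ is constant, and $k$ is a *cut* if $\hat\varphi_k>\hat\varphi_{k+1}$. Put $a_j=l_j/\hat\varphi_j$. The sums $\sum_{j\leqslant k}(\alpha_j-a_j)$ are nonnegative, and vanish at cuts and at $k=p$. Summation by parts gives

$$\sum_{j\in B}(\alpha_j-a_j)u_j\geqslant0\quad\text{if $u_j$ is nonincreasing in $j$ on the block $B$.}\tag{2}$$

Let $\beta_j=l_jE(h_j^{\rm T}\Sigma^{-1}h_j\mid l)$, $d_j=n+p+1-2j$ and $c_{p,n}=p+E\log\det(\Sigma^{-1}S)$. The risk of $\hat\Sigma$ is $E\sum_j\{\beta_j\varphi_j/l_j-\log(\varphi_j/l_j)\}-c_{p,n}$. Our three benchmarks are

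$$R^{\rm ml}=p+p\log n-c_{p,n},\quad R^{\rm mm}=p+\sum_j\log d_j-c_{p,n},\quad R^{\rm or}(\Sigma)=p+E\sum_j\log\beta_j-c_{p,n}.\tag{3}$$

The first is the constant risk of $S/n$, and the second is the minimax risk over all estimators (James & Stein, 1961). The third is the risk of the oracle choice $\varphi_j=l_j/\beta_j$; see Yekutieli et al. (2026). Pairing $j$ with $p+1-j$ shows that

$$R^{\rm ml}-R^{\rm mm}=-\frac12\sum_j\log\Big\{1-\frac{(p+1-2j)^2}{n^2}\Big\}\geqslant\frac{p(p^2-1)}{6n^2},\tag{4}$$

with asymptotic equality as $p/n\to0$.

## 3. THE UNBIASED ESTIMATOR OF RISK ON THE LOGARITHMIC SCALE

Put $\eta=(2/n)^{1/2}$, $y_j=\eta^{-1}\log(l_j/n)$ and $w_j=\eta^{-1}\log\hat\varphi_j$, and define vectors $b$, $v$, $g$ and $\bar b$ by

$$\alpha_j=n(1+\eta b_j),\quad a_j=n(1+\eta v_j),\quad\beta_j=n(1+\eta g_j),\quad d_j=n(1+\eta\bar b_j).\tag{5}$$

With $y_{ij}=y_i-y_j$, we have $b_j=(\eta/2)\sum_{i\ne j}\coth(\eta y_{ji}/2)$ and $\bar b_j=\eta(p+1-2j)/2$. We also write $\theta_\pm=\{1\pm(p/n)^{1/2}\}^2$ and

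$$\omega(t)=\frac{\eta^2}{4\sinh^2(\eta t/2)},\qquad\omega_{ij}=\omega(y_{ij}),\qquad\delta_B=\frac1{|B|}\sum_{j\in B,\,i\notin B}\omega_{ij}.$$

**LEMMA 1.** *For all $j$, $\theta_-\leqslant a_j/n\leqslant\theta_+$. At every cut $k$, $y_k-y_{k+1}\geqslant1/(3p^{3/2})$.*

With respect to Lebesgue and Haar measure, $(l,H)$ has density proportional to

$$\prod_jl_j^{(n-p-1)/2}\prod_{i<j}(l_i-l_j)\exp\Big(-\frac12\sum_jl_jh_j^{\rm T}\Sigma^{-1}h_j\Big).\tag{6}$$

Hence the density of $y$ has logarithmic gradient $b-g$ and vanishes when two coordinates coincide. Integration by parts gives a form of the identity used by Stein (1986) and Haff (1991):

$$E\langle g-b,F\rangle=E\,{\rm div}F.\tag{7}$$

It holds for locally Lipschitz vector fields $F(y)$ which, with their first derivatives, are $O(1+\|y\|+l_1)$.

The function $w$ is continuous, and its blocks are locally constant outside a null set. Writing $\partial_j=\partial/\partial y_j$ and differentiating $\eta^{-1}\log(L_B/A_B)$, we find for $j\in B$ that

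$$\partial_jw_j=\frac{l_j}{L_B}+\frac n{A_B}\sum_{i\notin B}\omega_{ij},\qquad\partial_jw_i\leqslant0\quad(i\notin B).\tag{8}$$

By Lemma 1, $\theta_-\leqslant A_B/(n|B|)\leqslant\theta_+$ and $w$ is Lipschitz.

These quantities have analogues for $n=\infty$. For $y_1>\cdots>y_q$, let $b^0_j=\sum_{i\ne j}1/y_{ji}$, let $w^0$ be the Euclidean projection of $y-b^0$ on the cone of nonincreasing sequences, and let $v^0=y-w^0$. Define $\delta^0_B$ from the blocks of $w^0$, with $\omega(t)=t^{-2}$, and put

$$V(y)=2\langle b^0,v^0\rangle-\|v^0\|^2,\qquad D(y)=\sum_B(1+\delta_B^0),\qquad\Phi=2D-2q-V.$$

**LEMMA 2.** *We have $n\{R(\Sigma)-R^{\rm mm}\}=E\Phi_{n,p}(y)$, where*

$$\Phi_{n,p}=2\sum_j\frac n{a_j}(\partial_jw_j-1)-Q,\qquad Q=-n\sum_j\Big(\frac{\alpha_j}{a_j}-1+\log\frac{a_j}{d_j}\Big).\tag{9}$$

*For fixed $p$, $\Phi_{n,p}$ is bounded uniformly in $y$ and $n>p$. For almost every $y$, $\Phi_{n,p}(y^{(n)})\to\Phi(y)$ whenever $y^{(n)}\to y$ as $n\to\infty$.*

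Both $\Phi_{n,p}$ and $\Phi$ depend only on the differences $y_{ij}$. Let $Z$ be a symmetric $q\times q$ matrix with independent centred normal entries, of variance $1$ on the diagonal and $1/2$ above it, and let $\lambda(\cdot)$ denote ordered eigenvalues. The constant in our main result is

$$\gamma=\sup_{q\geqslant1}\ \sup_M\ q^{-1}E\,\Phi\{\lambda(M+Z)\},\tag{10}$$

where $M$ ranges over the symmetric $q\times q$ matrices. Its finiteness is part of Theorem 2.

## 4. LOWER BOUNDS FOR THE MAXIMUM RISK

### 4·1. *The case of $p=2$*

In dimension two, put $\xi=y_{12}^2/2$. Pooling in $w^0$ occurs when $\xi\leqslant1$, in which case $\Phi=\xi-4$; otherwise $\Phi=1/\xi$. Thus $\Phi\geqslant2/t-\xi/t^2-(4+2/t)1(\xi\leqslant1)$ for every $t>0$.

Take $M_*={\rm diag}(4\surd2,0)$ and $y=\sigma\lambda(M_*+Z)$ with $\sigma\geqslant1$. Then $\xi=\sigma^2\{(4+Z_1)^2+Z_2^2\}$ for independent standard normal $Z_1,Z_2$, so $E\xi=18\sigma^2$ and ${\rm pr}(\xi\leqslant1)\leqslant{\rm pr}(Z_1\leqslant-3)<0.00135$. Choosing $t=E\xi$ gives

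$$E\Phi(y)\geqslant1/(18\sigma^2)-0.00555.\tag{11}$$

The case $\sigma=1$ shows that $\gamma>1/40$. In finite samples we need a version in which the Wishart degrees of freedom may differ from the value used in (1).

**PROPOSITION 1.** *There is an absolute constant $c>0$ such that, for all integers $3\leqslant m\leqslant n'\leqslant2m$, some $\Sigma$ gives $E\Phi_{n',2}\geqslant c$ when $S\sim W_2(m,\Sigma)$.*

### 4·2. *The case of arbitrary $p$*

If the population eigenvalues form widely separated groups, the contributions of the groups to (9) add. Repeating an unfavourable group gives the following bounds.

**PROPOSITION 2.** *There is an absolute constant $c>0$ such that $\sup_\Sigma R(\Sigma)-R^{\rm mm}\geqslant cp/n$ for all $n>p\geqslant2$. Moreover, for fixed $q$ and $M$, as $p/n\to0$,*

$$n\Big\{\sup_\Sigma R(\Sigma)-R^{\rm mm}\Big\}\geqslant\lfloor p/q\rfloor\,\big[E\Phi\{\lambda(M+Z)\}+o(1)\big].$$

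In particular, Stein's isotonized estimator is not minimax for any $n>p\geqslant2$.

## 5. THE MAXIMUM RISK OF STEIN'S ISOTONIZED ESTIMATOR

### 5·1. *The order of the excess risk*

The terms $\delta_B$ come from the derivatives that Stein's minimization ignores. They can be large on average only when the oracle improves substantially on the minimax risk.

**PROPOSITION 3.** *Let $G=n\{R^{\rm mm}-R^{\rm or}(\Sigma)\}$. For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $n\geqslant(1+\varepsilon)p$ and all $\Sigma$, we have $G\geqslant0$ and*

$$E\sum_B\delta_B^2\leqslant C_\varepsilon(p+G),\qquad n\{R(\Sigma)-R^{\rm or}(\Sigma)\}\leqslant C_\varepsilon\{p+(pG)^{1/2}\}.\tag{12}$$

Subtracting $G$ from the second inequality and maximizing over $G$ gives an upper bound that matches Proposition 2.

**THEOREM 1.** *There are an absolute constant $c>0$ and, for each $\varepsilon>0$, a constant $C_\varepsilon$ such that, for $p\geqslant2$ and $n\geqslant(1+\varepsilon)p$,*

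$$cp/n\leqslant\sup_\Sigma R(\Sigma)-R^{\rm mm}\leqslant C_\varepsilon p/n.$$

### 5·2. *The asymptotic constant*

Our main result says that, to first order, no population spectrum is less favourable than the separated groups of § 4·2.

**THEOREM 2.** *The constant in (10) satisfies $1/40<\gamma<\infty$. As $p\to\infty$ and $p/n\to0$,*

$$\sup_\Sigma R(\Sigma)=R^{\rm mm}+\{\gamma+o(1)\}\frac pn.$$

The supremum is over all positive-definite matrices, and no rate is imposed on $p/n$.

### 5·3. *Comparison with the maximum likelihood estimator*

Combining (4) with Theorem 1 for $n\leqslant p^{3/2}$, and with Theorem 2 for $n>p^{3/2}$, yields the threshold.

**COROLLARY 1.** *For every $\varepsilon\in(0,1)$ there is $p_0$ such that, for $p\geqslant p_0$:*

(i) *if $(1+\varepsilon)p\leqslant n\leqslant(1-\varepsilon)p^2/(6\gamma)$, then $R(\Sigma)<R^{\rm ml}$ for every $\Sigma$;*

(ii) *if $n\geqslant(1+\varepsilon)p^2/(6\gamma)$, then $R(\Sigma)>R^{\rm ml}$ for some $\Sigma$.*

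Since $\gamma>1/40$, domination fails whenever $n\geqslant7p^2$ and $p$ is large.

## 6. DISCUSSION

The gain at widely separated eigenvalues computed by Rajaratnam & Vincenzi (2016) is the difference (4). Theorem 2 gives the competing loss from their intermediate regime. That loss decreases more slowly with $n$, which explains why domination is lost in very large samples.

Some questions remain open. We have not computed $\gamma$ or given a numerical upper bound for it. When $p/n$ tends to a limit in $(0,1)$, we obtain the order of the excess risk but not its constant. Our upper bounds do not cover $n/p\to1$, and all the results assume normal data and entropy loss.

## APPENDIX

### A·1. *Notation and the proofs of Lemmas 1 and 2*

Sums over pairs are over $i<j$. The *slopes* of a vector $u$ are $[u]_{ij}=(u_i-u_j)/y_{ij}$, and $s_{ij}=[w]_{ij}\geqslant0$. From § A·3 onwards, $n\geqslant(1+\varepsilon)p$ and the positive constants $c,C$ may depend on $\varepsilon$.

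We use identities familiar from the many-body models of Calogero (1971) and Sutherland (1971):

$$\|b\|^2=\|\bar b\|^2+2\sum\omega_{ij},\qquad\|b^0\|^2=2\sum y_{ij}^{-2}.\tag{A1}$$

They hold because, for each triple of indices, the three products $\coth(\eta y_{ij}/2)\coth(\eta y_{ik}/2)$ sum to $1$ and the three products $1/(y_{ij}y_{ik})$ sum to $0$. Also $0\leqslant t^{-2}-\sinh^{-2}t\leqslant1/3$, so

$$0\leqslant t^{-2}-\omega(t)\leqslant1/(6n),\qquad0\leqslant[b-b^0]_{ij}\leqslant p/(6n).\tag{A2}$$

*Proof of Lemma* 1. For real $t$ outside $[\min a_j,\max a_j]$, put $u_j=1/(t-a_j)$ and $m=\sum u_j$. Then $u$ is nonincreasing on blocks and $u_iu_j>0$. For $i<j$ we have $a_i/a_j\leqslant l_i/l_j$, and hence $(a_i-a_j)(l_i+l_j)/(l_i-l_j)\leqslant a_i+a_j$. By (1) and (2),

$$tm-p=\sum a_ju_j\leqslant nm+\sum_{i<j}(a_i+a_j)u_iu_j\leqslant nm+m(tm-p).$$

Thus $tm(1-m)\leqslant p(1-m)+nm$. Choosing $t>\max a_j$ with $m=\surd p/(\surd n+\surd p)$ gives $t\leqslant n\theta_+$. Choosing $t<\min a_j$ with $m=-\surd p/(\surd n-\surd p)$ gives $t\geqslant n\theta_-$. In particular $|v_j|\leqslant3p^{1/2}$. At a cut, $1/y_{k,k+1}\leqslant\sum_{j\leqslant k}b_j=\sum_{j\leqslant k}v_j\leqslant3p^{3/2}$. □

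Since $1+\eta v_j=\exp\{\eta(y_j-w_j)\}$, the mean value theorem now gives

$$[v]_{ij}=\vartheta_{ij}(1-s_{ij}),\qquad\theta_-\leqslant\vartheta_{ij}\leqslant\theta_+\leqslant4.\tag{A3}$$

*Proof of Lemma* 2. By (3), $R-R^{\rm mm}=E\sum\{\beta_j/a_j-1+\log(a_j/d_j)\}$. Applying (7) to $F_j=n/a_j$ gives (9). As $b$, $v$ and $\bar b$ each sum to zero,

$$Q=2\sum_j\frac{(b_j-v_j)v_j}{1+\eta v_j}+n\sum_j\{\eta v_j-\log(1+\eta v_j)\}-n\sum_j\{\eta\bar b_j-\log(1+\eta\bar b_j)\}.$$

For fixed $p$, Lemma 1, (8) and (A3) bound $v$, its slopes and $\partial_jw_j$ uniformly. Writing the term containing $b$ as a sum over pairs shows that $\Phi_{n,p}$ is bounded.

As $n\to\infty$, we have $A_B/L_B=1-\eta|B|^{-1}\sum_{j\in B}(y_j-b_j^0)+O(\eta^2)$ for every run $B$, locally uniformly in $y$. Outside the null set on which two adjacent runs have equal means of $y-b^0$, the blocks therefore eventually agree with those of $w^0$. Then $v\to v^0$, $Q\to V$ and $\sum\partial_jw_j\to D$. □

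### A·2. *Proofs of the lower bounds*

*Proof of Proposition* 1. First fix $m$ and $n'$, and put $x=l_2/l_1$. For small $x$ there is no pooling, $\alpha_1=n'+1+2x/(1-x)$ and $\alpha_2=n'-1-2x/(1-x)$. By (9),

$$\Phi_{n',2}/n'=4\{(n'+1)^{-2}+(n'-1)^{-2}-(n'^2-1)^{-1}\}x+O(x^2).$$

The coefficient of $x$ is positive, and boundedness extends the error estimate to $0<x<1$. For $\Sigma={\rm diag}(1,\zeta)$, the variable $x/\zeta$ is at most $\det S/(\zeta S_{11}^2)$, and converges to it as $\zeta\to0$ when $\Sigma^{-1/2}S\Sigma^{-1/2}$ is held fixed. This bound is a ratio $\chi^2_{m-1}/\chi^2_m$ of independent variables, which is integrable for $m\geqslant3$. By dominated convergence, $Ex/\zeta$ has a positive limit and $Ex^2=o(\zeta)$. Hence $\sup_\Sigma E\Phi_{n',2}>0$.

For uniformity it remains to consider sequences with $m\to\infty$ and $n'/m\to\sigma^2\in[1,2]$. Take $\Sigma=I+(2/m)^{1/2}M_*$. By the central limit theorem, $y_{12}$ converges in law to the gap of $\sigma\lambda(M_*+Z)$. Lemma 2 and (11) give $\liminf E\Phi_{n',2}>1/50$. □

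*Proof of Proposition* 2. Divide the indices into $\lfloor p/q\rfloor$ runs of length $q$, followed by singletons. Let $\Sigma={\rm diag}(\zeta\Sigma_1,\zeta^2\Sigma_2,\ldots)$ accordingly, and let $\zeta\to0$. If the $r$th run is $k+1,\ldots,k+q$, block Cholesky decomposition shows that its sample eigenvalues, divided by $\zeta^r$, converge to those of a Schur complement with law $W_q(n-k,\Sigma_r)$.

By Lemma 1, eventually no block meets two runs. Between runs, the summands in (1) tend to $\pm1$ and $\omega_{ij}\to0$. The limiting $\alpha_j$, and also the $d_j$, are those of a $q$-dimensional problem with $n'=n+p-q-2k$. Singletons contribute zero to (9). Bounded convergence gives

$$\sup_\Sigma R(\Sigma)-R^{\rm mm}\geqslant\sum_rE\Phi_{n',q}/n'.$$

For $q=2$ we have $3\leqslant n-k\leqslant n'\leqslant2(n-k)$, so Proposition 1 proves the first assertion. For the second, take $\Sigma_r=I+\eta M$. Both $(n-k)/n$ and $n'/n$ tend to $1$ uniformly in $r$. The central limit theorem and Lemma 2 then give $E\Phi_{n',q}\to E\Phi\{\lambda(M+Z)\}$ uniformly in $r$. □

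### A·3. *Deterministic estimates*

Let $N=N(y)=\sum_{m\in\mathbb Z}\#\{j:m\leqslant y_j<m+1\}^3$, so that $N\geqslant p$. Define

$$\rho_j=\sup_{r\geqslant1}\Big(r^{-1}\#\{i:|y_{ji}|\leqslant r\}+r\sum_{i:|y_{ji}|>r}y_{ji}^{-2}+\Big|\sum_{i:|y_{ji}|>r}y_{ji}^{-1}\Big|\Big)\geqslant1.$$

A *weight* is a nonincreasing function $\chi:(0,\infty)\to[0,1]$; in sums over pairs it is evaluated at $y_{ij}$. Writing it as a mixture of indicators gives

$$\Big|\sum_{i:|y_{ji}|>r}\chi(|y_{ji}|)/y_{ji}\Big|\leqslant2\rho_j\qquad(r\geqslant1).\tag{A4}$$

**LEMMA A1.** *We have $\sum\rho_j^2\leqslant CN$. If $\psi(t)=\max\{-1,\min(t,1)\}$, then for every vector $u$ and weight $\chi$,*

$$\Big|\sum\chi\,\psi([u]_{ij})\Big|+\sum\psi([u]_{ij})^2\leqslant CN^{1/2}(\|u\|+p^{1/2}).$$

*If the slopes of $u$ are at most $9$, the same upper bound holds for $\sum\chi[u]_{ij}$.*

*Proof.* Let $f(z)=\sum_j(z-y_j)^{-1}$. The first two terms defining $\rho_j$ are at most $C|{\rm Im}f(y_j+2{\rm i}r)|$. The sum in the third differs from ${\rm Re}f(y_j+2{\rm i}r)$ by at most a multiple of the first two.

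Young's inequality bounds the $L^3$ norm of ${\rm Im}f(\cdot+{\rm i})$ by $CN^{1/3}$. Harmonic conjugation and the nontangential maximal operator are bounded on $L^3$, by the theorems of M. Riesz and of Hardy and Littlewood (Garnett, 1981). Hence $f^*(t)=\sup_{|t'-t|\leqslant r}|f(t'+{\rm i}+{\rm i}r)|$ has $L^3$ norm at most $CN^{1/3}$. Since $\rho_j\leqslant Cf^*(t)$ for $|t-y_j|\leqslant1$, Hölder's inequality over unit intervals gives $\sum\rho_j^2\leqslant CN$.

Next put $r_j=1+|u_j|$ and

$$t_{ij}=\frac{u_i1(y_{ij}>r_i)-u_j1(y_{ij}>r_j)}{y_{ij}},\qquad e_{ij}=\min(1,r_i^2/y_{ij}^2)+\min(1,r_j^2/y_{ij}^2).$$

If $y_{ij}\geqslant2\max(r_i,r_j)$, then $\psi([u]_{ij})=t_{ij}$ and $t_{ij}^2\leqslant2e_{ij}$. Otherwise $e_{ij}\geqslant1/4$ and $|t_{ij}|\leqslant2$. In both cases $|\psi([u]_{ij})-t_{ij}|+\psi([u]_{ij})^2\leqslant16e_{ij}$. By the definition of $\rho_j$ and (A4), $\sum e_{ij}+|\sum\chi t_{ij}|\leqslant3\sum r_j\rho_j$, and the Cauchy–Schwarz inequality applies. The last assertion follows from $t\leqslant9\psi(t/9)$ for $t\leqslant9$. □

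We use the weights $\chi_1(t)=\eta t/(e^{\eta t}-1)$ and $\chi_2(t)=t^2\omega(t)$, and the field $F_j=\sum_{i\ne j}\omega_{ij}(w_j-w_i)$. For any $u$,

$$\langle b-\bar b,u\rangle=\sum\chi_1[u]_{ij},\qquad\langle u,F\rangle=\sum\chi_2[u]_{ij}s_{ij}.$$

Put $\Pi=\langle b-\bar b,\bar b\rangle\geqslant0$ and $\mathcal E=N+\Pi$. Since $\chi_2\leqslant(1+\eta t)\chi_1$ and $j-i\leqslant\rho_j(1+y_{ij})$,

$$\sum\chi_2[\bar b]_{ij}\leqslant\Pi+\eta^2\sum(j-i)\chi_1(y_{ij})\leqslant\Pi+C\sum\rho_j^2\leqslant C\mathcal E.\tag{A5}$$

Differentiating (A1) in the direction $w$ gives the identity on which Proposition 3 rests:

$$\langle b,F\rangle=-\sum\omega'(y_{ij})(w_i-w_j)\geqslant0.\tag{A6}$$

**LEMMA A2.** *Let ${\rm diam}\,B$ be the range of $y$ on $B$. Each of the following lies between $0$ and $C\mathcal E$:*

$$\|v-\bar b\|^2,\quad\langle b-v,v\rangle,\quad\langle b-v,\bar b\rangle,\quad\langle b,F\rangle,\quad\sum\chi_2(1-s_{ij})^2,\quad\sum_B|B|(|B|+{\rm diam}\,B).$$

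*This also holds for $b^0,v^0,w^0$, with $\omega(t)=t^{-2}$, $\chi_2=1$, $\bar b=0$ and $\mathcal E=N$. In particular, $0\leqslant V\leqslant CN$.*

*Proof.* Nonnegativity follows from (2) and (A6). Let $P$ average over blocks. Lemma 1 gives ${\rm diam}\,B\leqslant C/\eta$, so by Hölder's inequality $\|\bar b-P\bar b\|^2\leqslant\eta^2\sum|B|^3\leqslant CN$. Since $P(b-v)=0$ and $P\bar b$ is nonincreasing,

$$\langle b-v,\bar b\rangle=\langle b-\bar b,\bar b-P\bar b\rangle-\langle v-\bar b,\bar b-P\bar b\rangle\leqslant\Pi+CN^{1/2}\|v-\bar b\|.$$

The slopes of $v-\bar b$ are at most $4$, so Lemma A1 gives

$$\|v-\bar b\|^2+\langle b-v,v\rangle=\langle b-\bar b,v-\bar b\rangle+\langle b-v,\bar b\rangle\leqslant C\mathcal E+CN^{1/2}\|v-\bar b\|.$$

This proves the first three bounds.

Within a block, each term $\omega_{ij}(w_j-w_i)$ of $F_j$ is nondecreasing in $j$. By (2) and (A3),

$$\langle b,F\rangle\leqslant\langle v,F\rangle=\sum\chi_2[v]_{ij}-\sum\chi_2\vartheta_{ij}(1-s_{ij})^2.$$

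The first sum is at most $C\mathcal E$, by (A5) and Lemma A1 applied to $v-\bar b$. This proves the next two bounds.

Within a block, $s_{ij}=0$ and $\chi_2\geqslant c$, so $\sum|B|^2\leqslant C\mathcal E$. Also (A3) gives $\theta_-{\rm diam}\,B\leqslant2\|(v-\bar b)_B\|+\eta|B|$, and the last bound follows. The same proof applies for $n=\infty$, where $b^0-v^0$ satisfies (2) and $\vartheta_{ij}=1$. □

**LEMMA A3.** *In dimension $q$, $\|\nabla V\|\leqslant CN^{5/6}\log(2q)$. Deleting $m$ coordinates of $y$ decreases $V$ by at most $CmN^{5/6}\log(2q)$.*

*Proof.* All quantities here are those for $n=\infty$. The function $V$ equals $\|b^0\|^2$ minus the squared distance from $y-b^0$ to a closed convex cone. It is therefore continuously differentiable, and differentiation gives $\nabla V=2F-2v^0$.

By Lemma A2 and (A6), each of $\|v^0\|^2$, $\sum(1-s_{ij})^2$ and $\sum s_{ij}/y_{ij}^2$ is at most $CN$. A unit interval contains at most $2N^{1/3}$ points. Hence, for each $j$,

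$$\sum_{i:|y_{ij}|\leqslant1}s_{ij}\leqslant CN^{2/3},\quad\sum_{i:|y_{ij}|>1}|y_{ij}|^{-1}\leqslant CN^{1/3}\log(2q),\quad\sum_{i:|y_{ij}|>1}y_{ij}^{-2}\leqslant CN^{1/3}.$$

Split $|F_j|\leqslant\sum_is_{ij}/|y_{ij}|$ at distance one, using $s_{ij}\leqslant1+|1-s_{ij}|$ for the distant terms. The Cauchy–Schwarz inequality gives

$$F_j^2\leqslant CN^{2/3}\sum_is_{ij}/y_{ij}^2+CN^{2/3}\log^2(2q)+CN^{1/3}\sum_i(1-s_{ij})^2.$$

Summing over $j$ and using $q\leqslant N$ proves the first claim.

By the definition of the projection, $V$ is the maximum of $2\sum[u]_{ij}-\|u\|^2$ over vectors with slopes at most one, attained at $v^0$. Deleting $y_j$ therefore loses at most $2\sum_i\min(1,2\|v^0\|/|y_{ij}|)\leqslant CN^{5/6}\log(2q)$. Deletion does not increase $N$, so this can be iterated. □

### A·4. *Proof of Proposition 3*

We prove the proposition together with the bound

$$E\Big(\mathcal E+\|g-\bar b\|^2+\sum_B\delta_B^2+\sum_{k<p}y_{k,k+1}^{-1}+\sum_k|g_k-b_k|\Big)\leqslant C(p+G).\tag{A7}$$

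*Step* 1: *the oracle.* Put $t_j=h_j^{\rm T}\Sigma^{-1}h_j$. For $i<j$, exchanging $h_i$ and $h_j$ multiplies (6) by $\exp\{(l_i-l_j)(t_i-t_j)/2\}$. Hence $\beta_j/l_j=E(t_j\mid l)$ is nondecreasing in $j$; compare Sheena & Takemura (1992). Its derivative with respect to $l_j$ is $-{\rm var}(t_j\mid l)/2\leqslant0$.

Let $\beta_j^\circ=\min(\beta_j,9n)=n(1+\eta g_j^\circ)$. Then $\beta^\circ_j/l_j$ is also nondecreasing, so $\beta_i^\circ-\beta_j^\circ\leqslant9n(1-l_j/l_i)$ for $i<j$. Thus $[g^\circ]_{ij}\leqslant9$.

Let $\Lambda$ be the largest eigenvalue of $\Sigma^{-1/2}S\Sigma^{-1/2}$. Then $\beta_j\leqslant E(\Lambda\mid l)$, and ${\rm pr}(\Lambda^{1/2}>2n^{1/2}+t)\leqslant e^{-t^2/2}$ (Davidson & Szarek, 2001). Therefore

$$E\|g-g^\circ\|^2\leqslant Ce^{-n/4}.\tag{A8}$$

Since $E\beta_j=E\alpha_j$ by (7),

$$G=nE\sum_j\Big(\frac{\beta_j}{d_j}-1-\log\frac{\beta_j}{d_j}\Big)+nE\sum_j\frac{d_j-\alpha_j}{d_j}.$$

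The first term is at least $cE\|g^\circ-\bar b\|^2$. The second equals $2E\sum\chi_1[\bar b]_{ij}n^2/(d_id_j)\geqslant E\Pi/2$. Thus $G\geqslant0$ and $E(\Pi+\|g-\bar b\|^2)\leqslant C(1+G)$.

*Step* 2: *the count $N$.* Write $b=\bar b+u+e$, where $e_j=\sum_{i\ne j}(1-y_{ji}^2)_+/y_{ji}$. The field $u$ is Lipschitz on ordered vectors. By (A2) and (A4), $|u_j|\leqslant C\rho_j$ and $|{\rm div}\,u|\leqslant C\sum\rho_j$. From (A1),

$$\langle b-\bar b,u\rangle=2\sum\omega_{ij}-2\Pi-\langle b^0,e\rangle-\langle b-b^0,e\rangle+\langle\bar b,e\rangle.$$

Here $\langle\bar b,e\rangle\geqslant0$ and $\langle b-b^0,e\rangle\leqslant\sum\rho_j$. In $-\langle b^0,e\rangle$, each pair contributes $-2(y_{ij}^{-2}-1)_+\geqslant-2\omega_{ij}$. With $\mu(t)=\min(t^2,1)$, each triple with successive gaps $s,t$ contributes

$$\frac1{s+t}\Big\{\frac{\mu(s+t)-\mu(s)}t+\frac{\mu(s+t)-\mu(t)}s\Big\},$$

which is nonnegative and equals $3$ when $s+t\leqslant1$. Hence $\langle b-\bar b,u\rangle\geqslant cN-2\Pi-C\sum\rho_j$. Applying (7) to $u$, and then Lemma A1,

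$$cEN\leqslant2E\Pi+C(EN)^{1/2}(p+E\|g-\bar b\|^2)^{1/2}.$$

Thus $E\mathcal E\leqslant C(p+G)$.

*Step* 3: *the squared derivatives.* Only pairs in different blocks contribute to $F$. By Lemma 1, $F$ is Lipschitz and $\|F\|\leqslant Cn^C$. Equations (A6) and (8) give

$${\rm div}F=-2\langle b,F\rangle+\sum_B\sum_{j\in B,\,i\notin B}\omega_{ij}(\partial_jw_j-\partial_jw_i)\geqslant-2\langle b,F\rangle+\sum_B\frac n{A_B}\sum_{j\in B}\Big(\sum_{i\notin B}\omega_{ij}\Big)^2.$$

The last sum is at least $\sum\delta_B^2/4$. By (7),

$$E\sum_B\delta_B^2\leqslant4E\langle g+b,F\rangle.$$

Lemma A2 bounds $\langle b,F\rangle$, and (A8) gives $E|\langle g-g^\circ,F\rangle|\leqslant C$. For the remaining term put

$$c_{ij}=9\psi([g^\circ-\bar b]_{ij}/9)+\min(18,[\bar b]_{ij}).$$

Since $[g^\circ]_{ij}\leqslant9$ and $[\bar b]_{ij}\geqslant0$, we have $[g^\circ]_{ij}\leqslant c_{ij}$. Lemmas A1 and A2 and (A5) now give

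$$\langle g^\circ,F\rangle\leqslant\sum\chi_2c_{ij}s_{ij}\leqslant\sum\chi_2\{c_{ij}+c_{ij}^2+(1-s_{ij})^2\}\leqslant C(\mathcal E+\|g^\circ-\bar b\|^2).$$

This proves the first inequality in (12).

*Step* 4: *small gaps.* Let $P_k=\sum_{j\leqslant k}e_j=\sum_{i\leqslant k<j}(1-y_{ij}^2)_+/y_{ij}$ and $f_j^{(k)}=(1-y_{jk})_+1(j\leqslant k)$. The vector with entries $1(j\leqslant k)-f^{(k)}_j$ has slopes in $[0,1]$. Its inner product with $e$ involves only pairs within distance $2$ of $y_k$. Thus $P_k\leqslant\langle e,f^{(k)}\rangle+4\rho_k^2$.

Also $|{\rm div}f^{(k)}|\leqslant\rho_k$ and $\sum_kf_j^{(k)}\leqslant\rho_j$. By (7),

$$E\sum_kP_k\leqslant E\sum_j(\rho_j|g_j-\bar b_j-u_j|+5\rho_j^2)\leqslant C(p+G).$$

As $y_{k,k+1}^{-1}\leqslant1+P_k$ and $|e_k|\leqslant P_k+P_{k-1}$, this completes (A7).

*Step* 5: *the risk.* We bound the error of an isotonic fit by its divergence, as Meyer & Woodroofe (2000) did for normal regression. Let $w_j^*=\eta^{-1}\log(l_j/\beta_j)$. By Step 1, $w^*$ is nonincreasing and ${\rm div}\,w^*\geqslant0$. Apply $r-1-\log r\leqslant(r-1)\log r$ to $r=\beta_j/a_j$, followed by Lemma 1, (2) and (7):

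$$n(R-R^{\rm or})\leqslant\frac2{\theta_-}E\langle g-v,w-w^*\rangle\leqslant\frac2{\theta_-}E\langle g-b,w-w^*\rangle\leqslant\frac2{\theta_-}E\,{\rm div}\,w.$$

By (8), ${\rm div}\,w\leqslant p+\theta_-^{-1}(p\sum\delta_B^2)^{1/2}$. This proves the second inequality in (12). □

### A·5. *A conditional Gaussian approximation*

From now on $p/n\to0$ and $R(\Sigma)\geqslant R^{\rm mm}$. Then (12) implies $G\leqslant Cp$, so the left side of (A7) is at most $Cp$.

Put $T=\log(n/p)$. Partition the $y$-axis into windows of length $T$, using a grid with a uniform random shift independent of the data. For a window $I$, let $J=\{j:y_j\in I\}$ and $q=|J|$. Let $E_I$ denote expectation given the shift and all $(l_r,h_r)$ with $r\notin J$. Conditioning on exterior eigenvalues is a standard device for log-gases; see Bourgade et al. (2014). Sums over $I$ below include only nonempty windows.

**LEMMA A4.** *On an extended probability space there are vectors $y_J'$ whose conditional laws are those of $\lambda(M_I+Z)$, with $M_I$ determined by the conditioning variables, such that $\tau_I=E_I\|y_J-y_J'\|$ satisfies $E\sum_I\tau_I\leqslant CpT^{-1}\log T$.*

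*Proof.* For $I=[t_0,t_0+T)$ put $x_j=[\exp\{\eta(y_j-t_0)\}-1]/\eta$, an affine function of $l_j$, and $T'=(e^{\eta T}-1)/\eta$. For $j\in J$, $|x_j+t_0-y_j|\leqslant C\eta T^2\leqslant C/T$.

Fix an orthonormal basis of the space orthogonal to the exterior eigenvectors, and let $Y$ represent $\sum_{j\in J}x_jh_jh_j^{\rm T}$ in this basis. By (6), the conditional density of $Y$ is proportional to $\exp\{{\rm tr}\,U(Y)+{\rm tr}(M_0Y)\}$ on the convex set of symmetric matrices with spectrum in $[0,T']$. Here $M_0$ is fixed by the conditioning, and

$$U(t)=\tfrac12(n-p-1)\log(1+\eta t)+\sum_{r\notin J}\log|t-x_r|.$$

Eventually $U''\leqslant-1/2$, so ${\rm tr}\,U(Y)+\|Y\|^2/4$ is concave, where the norm is the Frobenius norm. The inequality of Brascamp & Lieb (1976) then gives ${\rm var}_If\leqslant2E_I\|\nabla f\|^2$ for smooth $f$.

Write $U'(t)=-t+U_1(t)+U_2(t)$, where

$$U_1(t)=t+\frac{(n-p-1)\eta}{2(1+\eta t)}+\sum_{r\notin J}\frac{t-x_r}{4+(t-x_r)^2},\qquad U_2(t)=\sum_{r\notin J}\frac4{(t-x_r)\{4+(t-x_r)^2\}}.$$

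Put $\kappa_j=\sum_{r\notin J}\{4+(x_j-x_r)^2\}^{-1}$ and $\kappa=\sum_{j\in J}\kappa_j$. Since $\|\nabla\kappa\|\leqslant\kappa/2$, the variance inequality gives $E_I\kappa^2\leqslant2(E_I\kappa)^2$.

The derivative of $Y\mapsto U_1(Y)$ has as its eigenvalues the divided differences of $U_1$ at $(x_i,x_j)$, $i\leqslant j$ (Bhatia, 1997). The first two terms of $U_1$ together have derivative $O(p/n+\eta T)=O(1/T)$, and the remaining summands are ${\rm Re}(t-x_r+2{\rm i})^{-1}$. These divided differences are therefore at most $C/T+(\kappa_i\kappa_j)^{1/2}$ in absolute value. Applying the variance inequality to each coordinate,

$$E_I\|U_1(Y)-E_IU_1(Y)\|\leqslant C(q/T+E_I\kappa).$$

With $M=M_0+E_IU_1(Y)$, the logarithmic gradient of the conditional density is thus $M-Y+\Delta$, where

$$E_I\|\Delta\|\leqslant CE_I\Big\{q/T+\kappa+\sum_{j\in J}|U_2(x_j)|\Big\}.\tag{A9}$$

We now use the generator form of Stein's method (Barbour, 1990). For $1$-Lipschitz $f$ with bounded second derivatives, the field

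$$\Xi(Y)=\int_0^1E_Z\nabla f\{M+t(Y-M)+(1-t^2)^{1/2}Z\}\,dt$$

satisfies $\|\Xi\|\leqslant1$ and $f(Y)-E_Zf(M+Z)=\langle Y-M,\Xi\rangle-{\rm div}\,\Xi$. Integration by parts gives $|E_If(Y)-E_Zf(M+Z)|\leqslant E_I\|\Delta\|+\pi_I$, where $\pi_I$ is the integral of the conditional density over the boundary of its support.

By Kantorovich–Rubinstein duality, $Y$ and $M+Z$ can be coupled with expected distance at most this bound. Ordered eigenvalues are $1$-Lipschitz in the Frobenius norm (Bhatia, 1997). Adding $t_0$ to the diagonal of $M$ to obtain $M_I$, we get $\tau_I\leqslant E_I\|\Delta\|+\pi_I+Cq/T$.

It remains to sum over windows. The quantity $\pi_I$ is the limit, as $\zeta\to0$, of $\zeta^{-1}$ times the conditional probability that some $x_j$, $j\in J$, is within $\zeta$ of $0$ or $T'$. The expected number of $y_j$ within $\zeta$ of the grid is $2\zeta p/T$, and $dx_j/dy_j\geqslant1$ on $I$. Fatou's lemma gives $E\sum\pi_I\leqslant2p/T$.

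For $j\in J$ and $r\notin J$ we have $|x_j-x_r|\geqslant\min(|y_{jr}|,1/\eta)/2$. This pair contributes at most $C/\{|y_{jr}|(1+|y_{jr}|)\}+C\eta^2$ to (A9). Given the data, the grid separates a pair with probability $\min(1,|y_{jr}|/T)$. By the definition of $\rho_j$,

$$E\sum_IE_I\|\Delta\|\leqslant C\Big(p/T+T^{-1}\log T\,E\sum_j\rho_j+p^2\eta^2\Big)\leqslant CpT^{-1}\log T.\qquad□$$

### A·6. *Proof of Theorem 2*

Proposition 2 with $p=q$ and $n\to\infty$, together with Theorem 1, shows that $\gamma<\infty$. Section 4·1 gives $\gamma>1/40$. Proposition 2 also gives the required lower bound on the risk. It therefore suffices to prove $E\Phi_{n,p}\leqslant\gamma p+o(p)$ in the setting of § A·5.

*Step* 1: *linearization.* Decompose $Q$ as

$$-n\sum\frac{\alpha_j-a_j}{a_j}+n\sum\Big(\frac{a_j}{d_j}-1-\log\frac{a_j}{d_j}\Big)+n\sum\frac{d_j-\alpha_j}{d_j}+n\sum\frac{\alpha_j-a_j}{d_j}.$$

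Use Taylor's theorem in the second sum, and sum the others by parts. In each of the resulting sums all terms have the same sign. By Lemma 1, the four sums equal

$$2\langle b-v,v\rangle,\qquad\|v-\bar b\|^2,\qquad2\Pi,\qquad-2\langle b-v,\bar b\rangle,$$

each up to a factor $1+O\{(p/n)^{1/2}\}$. By (A1), these four expressions add to $Q_0=2\sum\omega_{ij}-\|b-v\|^2$. Lemma A2, (A7), (8) and (9) now give

$$E\Phi_{n,p}\leqslant2E\sum_B(1+\delta_B)-2p-EQ_0+o(p).\tag{A10}$$

*Step* 2: *good windows.* Let $J^*$ be the union of the blocks contained in $J$. Given the data, the grid splits a block with probability at most ${\rm diam}\,B/T$, so Lemma A2 gives $E\sum_I|J\setminus J^*|\leqslant Cp/T$. Fix $K\geqslant1$ and call a nonempty window *good* if

$$E_IN(y_J)+T\tau_I/\log T+TE_I|J\setminus J^*|\leqslant Kq.$$

This property is determined by the conditioning variables. Since $\sum_IN(y_J)\leqslant N(y)$, Lemma A4 shows that the expected number of indices outside good windows is at most $Cp/K$.

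In a good window, Hölder's inequality gives $q^3\leqslant(T+2)^2Kq$. Hence $q\leqslant C_KT$ and $\tau_I^6\leqslant C_Kq$. Two vectors $x,x'$ differ by more than one in at most $\|x-x'\|^2$ coordinates, so

$$N(x')\leqslant C\{N(x)+\|x-x'\|^6\}.\tag{A11}$$

The distance from $y_J'$ to $\{x:N(x)\leqslant2Kq\}$ is a $1$-Lipschitz function of $Z$. By Markov's inequality it is at most $4\tau_I$ with conditional probability at least $1/4$. Gaussian concentration bounds its twelfth moment by $C(1+\tau_I)^{12}$. Thus (A11) gives

$$E_IN(y_J')^2\leqslant C_Kq^2.\tag{A12}$$

*Step* 3: *the term $Q_0$.* Let $A$ be a union of consecutive blocks, and put $b^A=b^0(y_A)$, $v^A=v^0(y_A)$ and $\theta=\theta_--p/(6n)$. On $A$, the vector $b-b^A$ has slopes at most $p/(6n)$, by (A2) and because each $1/(t-y_r)$ with $r\notin A$ is decreasing there. Hence $u=b-b^A+\theta v^A$ has slopes at most $\theta_-$.

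By (A3), $v-u$ is nonincreasing on blocks, so (2) gives

$$\|(b-v)_A\|^2\leqslant\|b_A-u\|^2=\|b^A-\theta v^A\|^2\leqslant\|b^A\|^2-\theta V(y_A).$$

Sum this over the sets $J^*$ of good windows and over all remaining blocks. Using (A1), (A2) and $V\geqslant0$, we obtain

$$Q_0\geqslant\theta\sum_{\rm good}V(y_{J^*})-p^2/(6n).$$

In a good window, outside an event of conditional probability $C_K/\log T$,

$$N(y_J)\leqslant q\log T,\qquad\|y_J-y_J'\|\leqslant qT^{-1}\log^2T,\qquad|J\setminus J^*|\leqslant qT^{-1}\log T.$$

By (A11), $N\leqslant C_Kq\log T$ on the segment joining $y_J$ to $y_J'$. Lemma A3 then gives $V(y_J')-V(y_{J^*})\leqslant C_KqT^{-1/6}\log^4T$. The exceptional event contributes at most $C_Kq(\log T)^{-1/2}$ to $E_IV(y_J')$, by (A12) and $V\leqslant CN$. Since $\theta\to1$,

$$EQ_0\geqslant E\sum_{\rm good}V(y_J')-o(p).\tag{A13}$$

*Step* 4: *comparison of the blocks.* Choose $j$ uniformly from $\{1,\ldots,p\}$, independently of everything else, and work on the event that its window is good. Let $B$ be its block. Primes denote the $n=\infty$ quantities computed from $y_J'$; in particular, $B'$ is the block of $w^0(y_J')$ containing $j$. We have three facts.

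(a) The variables $\rho_j$, $\rho_j'$, $|B'|$ and ${\rm diam}\,B'$ are bounded in probability, by Lemmas A1 and A2, (A7) and (A12).

(b) The distance from $y_j$ to the grid tends to infinity in probability.

(c) For each fixed integer $r$, whenever the quantities are defined, $1/y_{j+r,j+r+1}=O_P(1)$ and $y_{j+r}-y'_{j+r}=o_P(1)$. The first follows from (A7), and the second from $E\sum_{\rm good}q^{1/2}\tau_I\leqslant C_KpT^{-1/2}\log T$.

Put $z=\theta_+y-b$ and $z'=y_J'-b^0(y_J')$. We claim that

$$\sum_{i\ne j}\big|\omega_{ij}-1(i\in J)(y'_{ij})^{-2}\big|=o_P(1),\qquad\max_{i,k\in B'}|(z_i-z_k)-(z_i'-z_k')|=o_P(1).\tag{A14}$$

By (a) and (c), $y_{ik}=O_P(1)$ for $i,k\in B'$. By (A2), we may therefore replace $\omega(t)$ by $t^{-2}$ and $b$ by $b^0$. Now

$$b_i^0-b_k^0=2/y_{ik}-y_{ik}\sum_{r\ne i,k}1/(y_{ir}y_{kr}).$$

In this sum and in the first sum of (A14), indices more than $m$ away from $j$ contribute an amount that tends to zero in probability as $m\to\infty$, uniformly along the sequence and for both configurations, by (a). Among the finitely many other terms, those outside $J$ tend to zero by (b), and those inside $J$ agree asymptotically by (c). This proves (A14).

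For $r\leqslant k<s$, let $\phi_{rks}(u)$ be the mean of $u_r,\ldots,u_k$ minus the mean of $u_{k+1},\ldots,u_s$. Direct differentiation gives $\partial_k\phi_{rks}(z)\geqslant1/(k-r+1)$. The function $\zeta\psi\{\phi_{rks}(z)/\zeta\}$ is bounded by $\zeta$ and monotone in $y_k$. Integrating by parts in that coordinate yields

$${\rm pr}\{|\phi_{rks}(z)|<\zeta\}\leqslant(k-r+1)\,\zeta\,E|g_k-b_k|.$$

By (A7), the probability that this happens for some $r,k,s$ within $m$ of the random index $j$ is at most $C_m\zeta$.

Suppose that $B'=\{r,\ldots,s\}$ is not contained in $B$. Then some $k$ with $r\leqslant k<s$ is a cut for $w$. The partial sums of $b-v$ are nonnegative and vanish at $k$, so $\phi_{rks}(b)\leqslant\phi_{rks}(v)\leqslant\theta_+\phi_{rks}(y)$. Thus $\phi_{rks}(z)\geqslant0$, whereas $\phi_{rks}(z')\leqslant0$ because $B'$ is pooled. Hence $|\phi_{rks}(z)|$ is at most the second expression in (A14). Together with (a) and the preceding probability bound, this shows that the event $B'\not\subseteq B$ has probability tending to zero.

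*Step* 5: *conclusion.* Put $\sigma_j=(1+\sum_{i\notin B}\omega_{ij})/|B|$, and define $\sigma_j'$ likewise. Then $\sum_j\sigma_j=\sum_B(1+\delta_B)$ and $\sum_{j\in J}\sigma_j'=D(y_J')$. By Step 4, $(\sigma_j-\sigma_j')_+=o_P(1)$ in good windows. Moreover,

$$E\sum_j\sigma_j^2\leqslant E\sum_B(1+\delta_B)^2\leqslant Cp.$$

This gives uniform integrability, and bounds the contribution of the other windows by $CpK^{-1/2}$. Therefore

$$E\sum_B(1+\delta_B)\leqslant E\sum_{\rm good}D(y_J')+CpK^{-1/2}+o(p).$$

Combining this with (A10) and (A13),

$$E\Phi_{n,p}\leqslant E\sum_{\rm good}\Phi(y_J')+CpK^{-1/2}+o(p).$$

By Lemma A4 and (10), $E_I\Phi(y_J')\leqslant\gamma q$, so the first term is at most $\gamma p$. Taking the upper limit after division by $p$, and then letting $K\to\infty$, completes the proof. □
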